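# Sharp lower bounds for projected stochastic approximation on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy the projected Robbins–Monro algorithm can lose when a hyperrectangle is replaced by a convex body. Suppose that the mean field is Lipschitz and strongly monotone, the steps are $c/n$ with $c$ large enough, and the noise series has tails $O(n^{-\beta})$, $0<\beta\le1$. The error is then $O(n^{-\beta})$ on hyperrectangles and on planar bodies. On a general body it is $o(n^{-\beta/2})$, and this is optimal already in $\mathbb R^3$.

Tuning does not remove the loss. For every nonincreasing square-summable sequence, we construct a body in $\mathbb R^3$ and a starting point such that, for a sum of two quadratics, the error stays above a multiple of that sequence for all positive step sizes and all orders of the two terms. For sums of two smooth strongly convex terms, square summability is also necessary for such a lower bound, in every dimension.

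*MSC2020: 62L20 (90C25, 52A20).*

## 1. Introduction

Stochastic approximation works because observation errors cancel when they are added up. Without constraints, and under suitable stability assumptions, faster cancellation gives faster convergence [5]. This is one reason to replace independent samples by antithetic or shuffled ones. A projection is nonlinear, however, and errors that pass through it need not cancel. This paper measures the resulting loss.

We consider the iteration
$$x_{n+1}=\Pi_K\big(x_n+\gamma_n(h(x_n)+e_n+r_n)\big),\qquad x_1\in K,\tag{SA}$$
where $K\subset\mathbb R^d$ is a convex body, i.e., a compact convex set with nonempty interior, and $\Pi_K$ is the Euclidean projection. For some $L,\mu>0$, the mean field satisfies
$$|h(x)-h(y)|\le L|x-y|,\qquad \langle h(x)-h(y),x-y\rangle\le-\mu|x-y|^2\quad\text{on }K.\tag{Con-$h$}$$
The associated projected ODE then has a unique stationary point $x^*$. We quantify cancellation by an exponent $\beta\in(0,1]$:
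$$\gamma_n=\frac cn,\qquad c\mu>\beta,\qquad \Big|\sum_{k\ge n}\gamma_ke_k\Big|+|r_n|=O(n^{-\beta}).\tag{Con-$\beta$}$$
The sequence $(e_n)_n$ may be unbounded. Our theorems are pathwise, so they apply to random noise whenever their assumptions hold almost surely.

Borowski and Miasojedow [2], revisiting the argument of Kushner and Yin [9], justified the ODE method for (SA) on a hyperrectangle. They require of the noise only that $\sum\gamma_ne_n$ converges and $r_n\to0$, and they leave general convex sets open. We ask how much of the quantitative behaviour on a hyperrectangle can survive on such sets.

Earlier estimates suggest two regimes. For normal reflection, the Skorokhod map of a polyhedron is Lipschitz [6], which was recently used to obtain rates for projected algorithms [16]. For a general convex body, Tanaka's inequality [17] gives only a square-root estimate. The closest negative result known to us is that of Sharifnassab and Golestani [15]: the response of a convex gradient flow in $\mathbb R^3$ to cumulative perturbations need not be linearly bounded.

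There is a similar gap for smooth strongly convex finite sums. With a fixed number of terms, cycling through them gives squared error $O(n^{-2})$ without constraints [7], and also with one projection per epoch [11]. The lower bounds for arbitrary permutations [3, 13] and for the once-per-epoch method [10] have the same order. With a projection at every step, the classical guarantee is only $O(n^{-1})$ [12]. It was observed in [11, Example 1] that intermediate proximal steps disturb the cancellation within an epoch, but no slower rate was derived there.

We show that the square root is really lost. Theorem 3.1 realizes every nonincreasing square-summable sequence as a lower bound for a two-term quadratic problem in $\mathbb R^3$, simultaneously for all times, step sizes and orders. Theorem 3.3 shows that, for two-term problems, no other nonincreasing sequence can be realized. Theorem 3.4 gives the optimal worst-case rate under (Con-$h$) and (Con-$\beta$), and shows that three is the first dimension in which the loss occurs.

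Section 2 introduces the model problem and the constraint sets used in the construction. Section 3 contains the three theorems and their proofs. Section 4 treats shuffling, averaging and norm constraints.

## 2. Preliminary concepts

The normal cone of $K$ at $x\in K$ is
$$N_K(x)=\{P:\ \langle P,x-y\rangle\ge0\text{ for all }y\in K\}.$$
The stationary point is characterized by $h(x^*)\in N_K(x^*)$. As in [2], we write (SA) in the form
$$x_{n+1}=x_n+\gamma_n(h(x_n)+e_n+r_n)-P_n,\qquad P_n\in N_K(x_{n+1}).\tag{2.1}$$
The map $\Pi_K$ is nonexpansive, and $N_K$ has a closed graph. For the other standard facts of convex analysis used below, see [14].

All our lower bounds concern the recursion in $\mathbb R^3$
$$x_{n+1}=\Pi_K\big(x_n-\gamma_n\nabla f_{\sigma_n}(x_n)\big),\qquad f_{\pm1}(x)=\tfrac12|x-(\pm1,0,-1)|^2,\tag{2.2}$$
with signs $\sigma_n\in\{-1,1\}$. This is (SA) with $h(x)=(0,0,-1)-x$, $e_n=(\sigma_n,0,0)$ and $r_n=0$, so that $L=\mu=1$. We write $x_n=(u_n,v_n,z_n)$. A *run* is a maximal block of equal consecutive signs. The number of runs in $\sigma_1,\dots,\sigma_n$ is denoted by $s_n$, so $1\le s_n\le n$.

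**Definition 2.1 (Valley).** Let $0<b\le\frac18$ and $R=[-\frac18,\frac18]\times[0,b]$. Let $F:\mathbb R^2\to[0,\infty)$ be convex, $\frac18$-Lipschitz and nonincreasing in its second variable, with $F(0,0)=0$. The corresponding *valley* is the convex body
$$K=\{(u,v,z):\ (u,v)\in R,\ F(u,v)\le z\le\tfrac18\}.$$
On a valley, (2.2) is always started at $x_1=(0,b,0)$.

A valley contains $0$ and lies in $\{z\ge0\}$, so $x^*=0$. The point $x_1$ lies on the graph of $F$. We write subgradients of $F$ as $(g,-\theta)$, where necessarily $|g|\le\frac18$ and $\theta\ge0$. Since $F<\frac18$ on $R$, the sum rule for normal cones shows that the normals to $K$ at $(u,v,F(u,v))$ are the vectors
$$\lambda(g,-\theta,-1)+(\nu,0),\qquad\lambda\ge0,\quad(g,-\theta)\in\partial F(u,v),\quad\nu\in N_R(u,v).\tag{2.3}$$

**Definition 2.2 (Barrier).** A pair $(\tau,U)\in(0,b]\times(0,\frac18]$ is a *barrier* if $\theta\ge8\tau$ for every subgradient of $F$ at every $(u,v)\in R$ with $|u|\ge U$ and $v\le\tau$.

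## 3. Results

We begin with the lower bound. The body is fixed before the steps and signs are chosen, so these may be random, adaptive, or selected with full knowledge of the problem.

**Theorem 3.1.** *Let $(\delta_n)_n$ be nonnegative and nonincreasing, with $\sum_n\delta_n^2\le1$. There is a valley $K\subset\mathbb R^3$ such that, for all positive steps $(\gamma_n)_n$ and all signs $(\sigma_n)_n$, the iterates (2.2) satisfy*
$$|x_n-x^*|\ge v_n\ge2^{-9}\delta_{s_n}\ge2^{-9}\delta_n\qquad\text{for every }n\ge1.$$

The mechanism is as follows. The mean field presses the iterate against the floor of the valley, and the noise moves it from side to side. The valley widens as $v$ grows, so the projections from both sides push the iterate away from $x^*$. To make progress, the iterate must spend most of its time in a narrow central strip, which forces frequent changes of sign. A barrier that demands $M$ runs at distance $\tau$ from $x^*$ adds about $M\tau^2$ to the transverse slope of $F$. The total slope must be finite, and this leads to the condition $\sum\delta_n^2<\infty$.

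We first estimate the cost of crossing one barrier.

**Lemma 3.2.** *Let $K$ be a valley for which $(b,\frac18)$ and $(\tau,U)$ are barriers. For all positive steps and all signs, $v_n\le\tau/2$ implies $s_n\ge1/(16U)$.*

*Proof.* We start by describing one step. Suppose that $z_k=F(u_k,v_k)$, as is the case for $k=1$. Since $|x_k|\le\frac14$, we have $|x_{k+1}-x_k|\le2\gamma_k$. Hence
$$|F(u_{k+1},v_{k+1})-z_k|\le\gamma_k/4.$$
The third coordinate of $P_k$ equals $-\lambda_k$, where
$$\lambda_k=z_{k+1}-z_k+\gamma_k(1+z_k)\ge\tfrac34\gamma_k.$$
A normal with negative third coordinate can occur only on the graph of $F$. Thus $z_{k+1}=F(u_{k+1},v_{k+1})$, which also gives $\lambda_k\le2\gamma_k$. By induction, all iterates lie on the graph.

By (2.3), there is $(g_k,-\theta_k)\in\partial F(u_{k+1},v_{k+1})$ such that
$$(u_{k+1},v_{k+1})=\Pi_R\big(u_k+\gamma_k(\sigma_k-u_k)-\lambda_kg_k,\ (1-\gamma_k)v_k+\lambda_k\theta_k\big).$$
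Since $|\gamma_ku_k+\lambda_kg_k|\le\gamma_k/2$, it follows that
$$u_{k+1}=\Pi_{[-1/8,1/8]}(u_k+\sigma_k\ell_k)\quad\text{with}\quad\tfrac12\gamma_k\le\ell_k\le\tfrac32\gamma_k,\tag{3.1}$$
$$v_{k+1}\ge\min\{b,\ (1-\gamma_k)v_k+\tfrac12\gamma_k\theta_k\}.\tag{3.2}$$
If $\gamma_k>1$, then (3.1) gives $|u_{k+1}|=\frac18$. In that case $\theta_k\ge8b$, and (3.2) gives $v_{k+1}\ge v_k$.

Now let $v_n\le\tau/2$, and let $m<n$ be the last index before $n$ with $v_m\ge\tau$. It exists because $v_1=b$. As $v_{m+1}<v_m$, we have $\gamma_m\le1$. Call a step $k\in\{m,\dots,n-1\}$ *outer* if $|u_{k+1}|\ge U$, and *inner* otherwise. Let $T_{\rm out}$ and $T_{\rm in}$ be the corresponding sums of the $\gamma_k$.

For all these steps $v_{k+1}<\tau\le b$, so the minimum in (3.2) equals its second entry. For outer steps, $\theta_k\ge8\tau$. Moreover, $(1-\gamma_m)v_m\ge\tau-\gamma_m\tau$, and $(1-\gamma_k)v_k\ge v_k-\gamma_k\tau$ for $m<k<n$. Summing (3.2), we get
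$$\tau/2\ge v_n\ge\tau-\tau(T_{\rm in}+T_{\rm out})+4\tau T_{\rm out},$$
that is,
$$T_{\rm in}\ge\tfrac12+3T_{\rm out}.\tag{3.3}$$

To bound $T_{\rm in}$ from above, put $\bar u_k=\Pi_{[-U,U]}(u_k)$ and $d_k=|u_k-\bar u_k|$. At an inner step the projection in (3.1) is inactive and $d_{k+1}=0$. Therefore
$$\gamma_k\le2|u_{k+1}-u_k|\le2|\bar u_{k+1}-\bar u_k|+2d_k.\tag{3.4}$$
At an outer step, $d_{k+1}-d_k\le\frac32\gamma_k$. Telescoping the increments of $d_k$ gives
$$\sum_{k\text{ inner}}d_k\le d_m+\tfrac32T_{\rm out}\le\tfrac18+\tfrac32T_{\rm out}.$$
By (3.1), the sequence $(\bar u_k)_k$ is monotone during each run. Hence $\sum_{k=m}^{n-1}|\bar u_{k+1}-\bar u_k|\le2Us_n$. Summing (3.4) over the inner steps, we obtain
$$T_{\rm in}\le4Us_n+\tfrac14+3T_{\rm out}.$$
Together with (3.3), this yields $4Us_n\ge\frac14$. ∎

It remains to place a barrier at every dyadic scale.

*Proof of Theorem 3.1.* For $j\ge0$, let
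$$\tau_j=2^{-8-j},\qquad M_j=1+\#\{n:\delta_n>2^{-j-1}\},\qquad U_j=\frac1{16M_j}.$$
Changing the order of summation, we find
$$\sum_{j\ge0}M_j4^{-j}=\frac43+\sum_n\ \sum_{j\ge0:\,2^{-j}<2\delta_n}4^{-j}\le\frac43+\frac{16}3\sum_n\delta_n^2<8.$$
Thus the numbers $\alpha_j=256\sum_{i\ge j}M_i\tau_i^2$ decrease to $0$, and $\alpha_0\le\frac1{32}$. Set $b=\tau_0$ and
$$F(u,v)=\sup_{j\ge0}\big(\alpha_j|u|-8\tau_jv\big).$$
Each term is convex, $\frac18$-Lipschitz, nonincreasing in $v$, and zero at the origin. The terms tend to $0$ pointwise, so $F\ge0$. Hence $F$ defines a valley.

We claim that $(\tau_j,U_j)$ is a barrier. If $|u|\ge U_j$ and $0\le v\le\tau_j$, then $(\alpha_j-\alpha_{j+1})|u|\ge16\tau_j^2$, and so
$$\alpha_j|u|-8\tau_jv\ge\alpha_{j+1}|u|+8\tau_j^2>\sup_{i>j}\big(\alpha_i|u|-8\tau_iv\big).$$
The last supremum is a continuous function of $(u,v)$. Near the point in question, $F$ is therefore the maximum of the terms with $i\le j$. Its subgradients there are convex combinations of the vectors $(\pm\alpha_i,-8\tau_i)$, $i\le j$, which proves the claim. The case $j=0$ shows that $(b,\frac18)$ is a barrier as well.

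Fix $n$. If $\delta_{s_n}=0$, there is nothing to prove. Otherwise choose $j\ge0$ with $2^{-j-1}<\delta_{s_n}\le2^{-j}$. By monotonicity of $(\delta_k)_k$, we have $s_n<M_j=1/(16U_j)$. Lemma 3.2 gives $v_n>\tau_j/2\ge2^{-9}\delta_{s_n}$. ∎

The next result shows that square summability cannot be relaxed, even if we allow higher dimensions and nonquadratic terms.

**Theorem 3.3.** *Let $K\subset\mathbb R^d$ be a convex body. Let $f_1,f_{-1}:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with Lipschitz gradients, and let $x^*$ minimize $f_1+f_{-1}$ on $K$. If $\sigma_n=(-1)^n$ and $\gamma_n=c/n$ with $c\mu>1$, then for every $x_1\in K$ the iterates $x_{n+1}=\Pi_K(x_n-\gamma_n\nabla f_{\sigma_n}(x_n))$ satisfy*
$$\sum_n|x_n-x^*|^2<\infty.$$

After rescaling by $n$, the iteration is close to alternating minimization of an energy of two consecutive iterates. This is modelled on the classical fact that alternating projections minimize the distance between two sets [4].

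*Proof.* Translate so that $x^*=0$, and define
$$G_n=c\nabla f_{\sigma_n}(0),\qquad\psi_n(x)=c\big(f_{\sigma_n}(x)-f_{\sigma_n}(0)\big)-\langle G_n,x\rangle-\tfrac12|x|^2.$$
Both sequences have period two. The function $\psi_n$ is $(c\mu-1)$-strongly convex and vanishes at $0$ together with its gradient, so $\psi_n\ge0$.

Put $y_n=(n-1)x_n$ and $D_n=y_{n+1}-y_{n-1}$. By (2.1),
$$-nP_n=y_{n+1}-y_n+G_n+\nabla\psi_n(x_n).$$
For $n\ge2$, the point $y_{n-1}/n=\frac{n-2}{n}x_{n-1}$ belongs to $K$. Since $P_n\in N_K(y_{n+1}/n)$, we get $\langle P_n,D_n\rangle\ge0$. With
$$E_n=\tfrac12|y_n-y_{n-1}|^2+\langle G_{n-1},y_n\rangle+\langle G_n,y_{n-1}\rangle,$$
this inequality reads
$$E_{n+1}-E_n+\tfrac12|D_n|^2+\langle\nabla\psi_n(x_n),D_n\rangle\le0.$$
We have $|x_{n+1}-x_n|=O(1/n)$, and $\nabla\psi_n$ is Lipschitz. Young's inequality therefore gives
$$E_{n+1}-E_n+\langle\nabla\psi_n(x_{n+1}),D_n\rangle\le Cn^{-2}.\tag{3.5}$$

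Write $D_n=(n-2)(x_{n+1}-x_{n-1})+2x_{n+1}$. Using convexity for the first summand and strong convexity for the second, we obtain
$$\langle\nabla\psi_n(x_{n+1}),D_n\rangle\ge n\psi_n(x_{n+1})-(n-2)\psi_n(x_{n-1})+(c\mu-1)|x_{n+1}|^2.\tag{3.6}$$
Let $W_n=E_n+(n-1)\psi_{n-1}(x_n)+(n-2)\psi_n(x_{n-1})$. By (3.5), (3.6) and periodicity,
$$(c\mu-1)|x_{n+1}|^2\le W_n-W_{n+1}+Cn^{-2}.\tag{3.7}$$

Optimality of $0$ gives $\langle G_{n-1}+G_n,\,y_n+y_{n-1}\rangle\ge0$. Consequently,
$$W_n\ge E_n\ge\tfrac12|y_n-y_{n-1}|^2+\tfrac12\langle G_{n-1}-G_n,\,y_n-y_{n-1}\rangle\ge-\tfrac18|G_1-G_2|^2.$$
Summing (3.7) finishes the proof. ∎

We now return to general mean fields and general noise.

**Theorem 3.4.** *For the iteration (SA) under (Con-$h$) and (Con-$\beta$), the following hold.*

*(i) If $K$ is a hyperrectangle, or a convex body in dimension $d\le2$, then $|x_n-x^*|=O(n^{-\beta})$.*

*(ii) For every convex body, $|x_n-x^*|=o(n^{-\beta/2})$.*

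*(iii) Given $\beta\in(0,1]$, $c>\beta$ and positive numbers $\omega_n\to0$, there are a valley and a sequence of signs for which (2.2) satisfies (Con-$\beta$) and*
$$\limsup_{n\to\infty}\frac{|x_n-x^*|}{\omega_nn^{-\beta/2}}=\infty.$$

For the upper bounds we measure the distance from the iterate to a small convex set, shaped so that the projections hardly increase this distance. The device comes from Dupuis and Ishii [6], who used it for polyhedra. The next lemma provides a local version of it for all convex bodies.

**Lemma 3.5.** *Let $K$ be a convex body with $0\in K$, and let $a\in N_K(0)$ and $\eta>0$. There are a nonempty compact convex set $B$ and a neighbourhood $\Omega$ of $0$ with the following property. If $\varepsilon>0$, $x\in K\cap\Omega$, $|w|\le\varepsilon$ and $P\in N_K(x)$, then $q=x+w-\Pi_{\varepsilon B}(x+w)$ satisfies*
$$\langle q,a\rangle\le\eta\varepsilon,\qquad\langle q,P\rangle\ge-\eta\varepsilon|P|.\tag{3.8}$$
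*If $K$ is a hyperrectangle or $d\le2$, one may take $\eta=0$.*

*Proof.* If $0$ is an interior point, then $a=0$ and $P=0$ near $0$. So let $0\in\partial K$, and put $N=N_K(0)$. We have
$$\langle x,P\rangle\ge0,\qquad\langle x,Q\rangle\le0\quad\text{for }Q\in N.\tag{3.9}$$
These inequalities, and all other properties of $x$ used below, are preserved when $x$ is multiplied by a positive number. We may thus divide $x,w,q$ by $\varepsilon$ and assume $\varepsilon=1$.

*Hyperrectangles.* Take $B=[-1,1]^d$. Each coordinate $q^l$ is either zero or has the same strict sign as $x^l$. Since $P^lx^l\ge0\ge a^lx^l$, we get (3.8) with $\eta=0$. This also covers $d=1$.

*Planar bodies.* The cone $N$ is generated by unit vectors $\nu_1,\nu_2$, which may coincide but are not opposite. Let $t_i\perp\nu_i$ be the unit directions of the two boundary rays of the tangent cone at $0$.

Near $0$, the boundary of $K$ consists of two arcs $\xi t_i-\varphi_i(\xi)\nu_i$, $\xi\ge0$, where $\varphi_i$ is convex and $\varphi_i(0)=\varphi_i'(0+)=0$. The normals at $0$ are nonnegative combinations of $\nu_1$ and $\nu_2$. It therefore suffices to consider
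$$P=\nu_i+\theta t_i,\qquad0\le\theta\le\theta_0,\qquad\langle x,t_i\rangle\ge0,$$
where $\theta_0>0$ can be made as small as we wish by shrinking $\Omega$.

Let $\nu'=\nu_2$ if $\nu_2\ne\nu_1$, and $\nu'=t_1$ otherwise. Put
$$\Lambda=\frac2{1-|\langle\nu_1,\nu'\rangle|},\qquad B=\{\xi\nu_1+\xi'\nu':|\xi|,|\xi'|\le\Lambda\},\qquad\theta_0=\frac1{2\Lambda+1}.$$
The point $\pi=\Pi_B(x+w)$ maximizes $\langle q,\cdot\rangle$ on $B$. So if $\nu\in\{\pm\nu_1,\pm\nu'\}$ and $\langle q,\nu\rangle>0$, the coefficient of $\nu$ in $\pi$ is $\Lambda$, and $\langle\pi,\nu\rangle\ge2$. As $x=q+\pi-w$, for these four vectors we have
$$\langle q,\nu\rangle>0\quad\Longrightarrow\quad\langle x,\nu\rangle\ge\langle q,\nu\rangle+1.\tag{3.10}$$
By (3.9) and (3.10), both $\langle q,\nu_1\rangle$ and $\langle q,\nu_2\rangle$ are nonpositive. In particular, $\langle q,a\rangle\le0$.

If $\langle q,\nu_i\rangle<0$, we apply (3.10) to $-\nu_i$ and use $|q-x|\le2\Lambda+1$. This gives
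$$\langle q,P\rangle\ge\langle x,P\rangle+1-\theta(2\Lambda+1)\ge0.$$

If $\langle q,\nu_i\rangle=0$, then $q=\xi t_i$ and $\langle q,P\rangle=\theta\xi$, so we need $\xi\ge0$. When $\nu_1\ne\nu_2$, this holds because $q$ lies in the tangent cone, which contains no line. When $\nu_1=\nu_2$, a negative $\xi$ would give $\langle x,t_i\rangle<0$, by (3.10) applied to $-t_i$. This proves (3.8) with $\eta=0$.

*General bodies.* Let $N_0$ be the face of $N$ containing $a$ in its relative interior, and let $V=\operatorname{span}N_0$. We decompose vectors as $y=y'+y''$, with $y'\in V$ and $y''\in V^\perp$. For some $\kappa>0$, the face $N_0$ contains the ball of $V$ with centre $a$ and radius $\kappa$. Hence (3.9) gives
$$\langle a,x\rangle\le-\kappa|x'|.$$
Let $K$ contain the ball with centre $p$ and radius $\varrho>0$. Then the vector $m=p'/\varrho$ satisfies $\langle m,Q\rangle\le-|Q|$ for $Q\in N_0$.

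Let $B_0$ be the closed ball of $V$ with centre $m$ and radius $\rho=(1+|m|)(1+|a|/\kappa)$. We take $B=B_0-\zeta$, with $\zeta\in V^\perp$ to be chosen. For $y=x+w$, we have
$$q=y''+\zeta+\lambda(y'-m),$$
where $0\le\lambda<1$, and $\lambda>0$ only if $|y'-m|>\rho$. In the latter case $\kappa|x'|\ge(1+|m|)|a|$. So in all cases
$$\langle q,a\rangle\le\lambda\big(-\kappa|x'|+(1+|m|)|a|\big)\le0.$$

Next, consider the vector
$$t=q-x-\zeta=w-\Pi_{B_0}(y')=w''-(1-\lambda)x'+\lambda(w'-m).$$
Its norm is at most $C_1=1+|m|+\rho$, a number independent of $\zeta$. By (3.9) and the choice of $m$, it satisfies $\langle t,Q\rangle\ge0$ for $Q\in N_0$. Using $\langle x,P\rangle\ge0$, we get
$$\langle q,P\rangle\ge\langle\zeta,P\rangle-C_1\operatorname{dist}(P,N_0).\tag{3.11}$$

It remains to choose $\zeta$. Let $\Sigma$ be the set of unit vectors in $N$, and consider the compact convex set
$$H=\operatorname{conv}\big\{(Q'',\,C_1\operatorname{dist}(Q,N_0)):Q\in\Sigma\big\}\subset V^\perp\times\mathbb R.$$
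If a convex combination of points of $\Sigma$ with positive weights lies in $V$, then it lies in $N\cap V=N_0$. Since $N_0$ is a face, all these points then belong to $N_0$. Thus $H$ is disjoint from the closed ray $\{0\}\times[\eta,\infty)$. Strict separation gives $\zeta\in V^\perp$ and $\chi\ge0$ such that
$$\chi C_1\operatorname{dist}(Q,N_0)-\langle\zeta,Q\rangle<\chi\eta\qquad\text{for }Q\in\Sigma.$$
By compactness of $\Sigma$, the inequality survives a small increase of $\chi$. After rescaling $\zeta$, we may therefore assume $\chi=1$. Since $N_K$ has a closed graph, the same inequality holds for all unit normals at points of some neighbourhood $\Omega$ of $0$. Now (3.11) gives (3.8). ∎

*Proof of Theorem 3.4.* We first prove (i) and (ii). Translate so that $x^*=0$, and put
$$a=h(0),\qquad w_n=\sum_{k\ge n}\gamma_ke_k,\qquad y_n=x_n+w_n.$$
Choose $\varepsilon_n=An^{-\beta}$ with $|w_n|+|r_n|+\gamma_n\le\varepsilon_n$ for all $n$. Then
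$$y_{n+1}-y_n=\gamma_n(h(x_n)+r_n)-P_n,\qquad|x_{n+1}-x_n|\le C\varepsilon_n.\tag{3.12}$$

We bound the projections by Tanaka's interior ball argument [17]. If $K$ contains the ball with centre $p$ and radius $\varrho$, then $\langle P_n,x_{n+1}-p\rangle\ge\varrho|P_n|$. Hence
$$|y_{n+1}-p|^2-|y_n-p|^2\le2\langle y_{n+1}-p,y_{n+1}-y_n\rangle\le C\gamma_n-2(\varrho-\varepsilon_{n+1})|P_n|.$$
Since $(y_n)_n$ is bounded and $\varepsilon_n\to0$, it follows that
$$\sup_n\sum_{k=n}^{2n}(\gamma_k+|P_k|)<\infty.\tag{3.13}$$

Suppose now that $B,\Omega,\eta$ have property (3.8), and that $x_n\in\Omega$ for all large $n$. Constants denoted by $C_B$ may depend on $B$, while those denoted by $C$ do not depend on $B$, $\Omega$ or $\eta$. Write $y_n=q_n+\varepsilon_n\pi_n$, where $\varepsilon_n\pi_n=\Pi_{\varepsilon_nB}(y_n)$. We have $\langle q_{n+1},\pi_{n+1}-\pi_n\rangle\ge0$ and $0\le\varepsilon_n-\varepsilon_{n+1}\le C\gamma_n\varepsilon_n$. For large $n$, (3.8) and (3.12) therefore give
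$$\begin{aligned}\tfrac12\big(|q_{n+1}|^2-|q_n|^2\big)&\le\langle q_{n+1},q_{n+1}-q_n\rangle\\&\le\langle q_{n+1},y_{n+1}-y_n\rangle+C_B\gamma_n\varepsilon_n|q_{n+1}|\\&\le\gamma_n\langle q_{n+1},h(x_n)-a\rangle+\eta\varepsilon_n(\gamma_n+|P_n|)+C_B\gamma_n\varepsilon_n|q_{n+1}|.\end{aligned}$$
Since $|q_{n+1}-x_n|\le C_B\varepsilon_n$, condition (Con-$h$) yields
$$\langle q_{n+1},h(x_n)-a\rangle\le-\mu|q_{n+1}|^2+C_B\varepsilon_n(|q_{n+1}|+\varepsilon_n).$$
Fix $\mu'\in(\beta/c,\mu)$. By Young's inequality,
$$(1+2\mu'\gamma_n)|q_{n+1}|^2\le|q_n|^2+C_B\gamma_n\varepsilon_n^2+2\eta\varepsilon_n(\gamma_n+|P_n|).$$

Multiply this by $\prod_{k<n}(1+2\mu'\gamma_k)\asymp n^{2c\mu'}$ and sum over $n$, estimating the last term on dyadic blocks by (3.13). As $c\mu'>\beta$ and $|x_n-q_n|\le C_B\varepsilon_n$, we obtain
$$|x_n|^2\le C\eta\,n^{-\beta}+O(n^{-2\beta}).\tag{3.14}$$
Only the implied constant in the last term depends on $B$, $\Omega$ and $\eta$.

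Property (3.8) always holds for $B=\{0\}$, $\Omega=\mathbb R^d$ and $\eta=1+|a|$. So (3.14) shows that $x_n\to0$, and we may use every triple supplied by Lemma 3.5. Taking $\eta=0$ proves (i). Taking $\eta$ arbitrarily small proves (ii).

For (iii), divide each block of integers $[2^j,2^{j+1})$ into intervals of length $2^{\lfloor(1-\beta)j\rfloor}$. Assign alternating signs to these intervals, starting with $+1$. The sums of $1/k$ over successive intervals decrease, so all partial sums of $\sigma_k/k$ from the start of the block lie in $[0,2^{-\beta j}]$. Thus (Con-$\beta$) holds. The block contains at most $2^{\beta j+1}$ intervals, so $s_n\le Cn^\beta$.

Choose $n_1<n_2<\cdots$ with $\omega_{n_k}\le4^{-k}$, and let
$$\delta_i^2=\sum_{k\ge1}4^{-k}s_{n_k}^{-1}\,\mathbf 1\{i\le s_{n_k}\}.$$
This sequence is nonincreasing, and $\sum_i\delta_i^2=\frac13$. On the valley given by Theorem 3.1,
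$$|x_{n_k}|\ge2^{-9-k}s_{n_k}^{-1/2}\ge C^{-1}2^k\omega_{n_k}n_k^{-\beta/2},$$
which proves (iii). ∎

## 4. Applications

Theorems 3.1 and 3.3 together describe all lower bounds that hold for a two-term problem regardless of its tuning.

**Corollary 4.1.** *For a positive nonincreasing sequence $(\delta_n)_n$, the following are equivalent.*

*(i) $\sum_n\delta_n^2<\infty$.*

*(ii) There are a convex body in some $\mathbb R^d$, two strongly convex functions $f_{\pm1}$ with Lipschitz gradients, and a starting point, such that the iterates $x_{n+1}=\Pi_K(x_n-\gamma_n\nabla f_{\sigma_n}(x_n))$ satisfy $\liminf_n|x_n-x^*|/\delta_n>0$ for all signs and all positive steps.*

*Proof.* Under (i), normalize the sequence and apply Theorem 3.1. Under (ii), use the signs and steps of Theorem 3.3. ∎

For example, $1/(\sqrt n\log(n+1))$ is such a lower bound, whereas $1/\sqrt{n\log(n+1)}$ is not.

We turn to a finite sum $f=\frac1M\sum_{i=1}^Mf_i$, minimized over $K$ by
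$$x_{n+1}=\Pi_K\big(x_n-\gamma_n\nabla f_{i_n}(x_n)\big).\tag{4.1}$$
A *shuffling order* uses each index once in each successive epoch of $M$ steps. Random reshuffling and the cyclic order are examples.

**Corollary 4.2.** *(i) Suppose that the $\nabla f_i$ are Lipschitz, $f$ is $\mu$-strongly convex, and $\gamma_n=c/n$ with $c\mu>1$. For every shuffling order and every convex body, $|x_n-x^*|=o(n^{-1/2})$. On hyperrectangles and planar bodies, $|x_n-x^*|=O(n^{-1})$.*

*(ii) Let $M$ be even, let the sum consist of $M/2$ copies of each quadratic in (2.2), and let $K$ be the valley of Theorem 3.1. For all indices $(i_n)_n$, all positive steps, and every convex combination $\hat x_n$ of $x_1,\dots,x_n$,*
$$f(\hat x_n)-f(x^*)\ge\tfrac12|\hat x_n-x^*|^2\ge2^{-19}\delta_n^2.$$

*Proof.* For (i), take $h=-\nabla f$ and $e_n=\nabla f(x_n)-\nabla f_{i_n}(x_n)$. During an epoch starting at time $n$, the iterates vary by $O(n^{-1})$ and the steps by $O(n^{-2})$. The sum of $\gamma_ke_k$ over this epoch is therefore $O(n^{-2})$, and each term is $O(n^{-1})$. So (Con-$\beta$) holds with $\beta=1$, and Theorem 3.4 applies.

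For (ii), Theorem 3.1 gives $v_k\ge2^{-9}\delta_n$ for every $k\le n$, and this bound passes to convex combinations. Moreover, $f(x)-f(0)=\frac12|x|^2+z\ge\frac12|x|^2$ on $K$. ∎

In particular, on one fixed instance with condition number one, every version of (4.1), averaged or not, has squared error at least of order $1/(n\log^2n)$. This bears on [8, Theorem 1], where a rate of order $n^{-2}\log^2n$ for fixed $M$ is stated for random reshuffling with projection onto a closed convex set. The proof there is written for the unconstrained case, and Corollary 4.2 shows that the statement does not extend to all convex bodies.

If the body may depend on the horizon $T$, the logarithm disappears. Take $\delta_n=T^{-1/2}$ for $n\le T$ and $\delta_n=0$ afterwards. Then $|\hat x_T-x^*|^2\ge2^{-18}/T$ for every order and all steps. On the other hand, nonexpansiveness gives
$$|x_{n+1}|\le|(1-\gamma_n)x_n+\gamma_n(\sigma_n,0,0)|.$$
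So independent fair signs with $\gamma_n=1/n$ achieve $\mathbb E|x_{n+1}-x^*|^2\le1/n$. On this body, no order improves on the guarantee of independent sampling at time $T$ by more than an absolute constant.

The loss is caused by projecting at every step. With alternating signs, projecting only the running mean of the points $(\sigma_k,0,-1)$ gives error at most $1/n$ on every valley.

A polynomial loss also occurs for ordinary norm constraints.

**Proposition 4.3.** *Let $1<p<\infty$ and $b=2^{-8}(1-2^{-(p-1)/p})$. Consider (2.2), started at $(0,b,0)$, on*
$$K=\big\{(u,v,z):\ \|(u,v)\|_p\le v+32z,\ \ |u|\le\tfrac18,\ \ 0\le v\le b,\ \ z\le\tfrac18\big\}.$$
*For all signs, all positive steps and all $n$, we have $|x_n-x^*|\ge\frac b2\,n^{-p/(p+1)}$.*

*Proof.* This is the valley of $F(u,v)=\frac1{32}(\|(u,v)\|_p-v)$. Let $0<U\le\tau\le b$. For $|u|\ge U$ and $0\le v\le\tau$, differentiation gives
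$$\theta=-\partial_vF(u,v)\ge\tfrac1{32}\Big(1-\big(1+(U/\tau)^p\big)^{-(p-1)/p}\Big)\ge8b\,(U/\tau)^p.$$
The last step uses concavity of $\xi\mapsto1-(1+\xi)^{-(p-1)/p}$ on $[0,1]$. Hence $(\tau,\tau(\tau/b)^{1/p})$ is a barrier for every $\tau\in(0,b]$, and so is $(b,\frac18)$.

For $\tau=bn^{-p/(p+1)}$, the corresponding width is $U=b/n$. Since $s_n\le n<1/(16U)$, Lemma 3.2 gives $v_n>\tau/2$. ∎

Thus adding one second-order cone constraint to a hyperrectangle can raise the error from $O(n^{-1})$ to at least order $n^{-2/3}$.

The exact criterion of Corollary 4.1 is proved only for two terms. For general sums of three or more terms, we have the upper bound $o(n^{-1/2})$, but we do not know whether square-summable errors are always attainable. The energy argument of Theorem 3.3 has no evident extension, since cycles of three or more projections admit no variational characterization [1].
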